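\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{a4wide}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\K{\mathcal{K}}
\def\eproof{\mbox{\ }\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Consideration Sets and Robust Rational Inattention]{Consideration Sets Identify Robust Rational Inattention When Information Has a Positive Marginal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a rationally inattentive decision maker whose information cost and variational attitude toward prior ambiguity are both unknown. There are finitely many states, and payoffs are known and can be varied freely. The analyst sees only consideration sets, that is, which actions are ever chosen from each menu. We assume that the cost is convex in the experiment and concave in the prior, that information has a positive marginal cost, and that no action is chosen only in states that a worst-case prior rules out. Shannon costs with any $\phi$-divergence ambiguity satisfy these conditions. Our main result is that finite chains of consideration sets reveal every strict preference between menus. Hence consideration sets identify the ambiguity index, the information cost at every prior the decision maker entertains, and all optimal state-dependent choice probabilities. No data on frequencies, states, or beliefs are needed. The recovered value of a menu is Lipschitz stable when excluded actions are only required to be rare. Within this class, two binary menus distinguish ambiguity from every fixed full-support prior, and no change in ambiguity or costs that affects welfare can enlarge consideration sets in all menus.
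\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In the theory of rational inattention (RI), a decision maker (DM) decides what to learn before she acts, and pays for what she learns \citep{Sims2003,MM2015}. A distinctive prediction is that many available actions are never taken. Those taken with positive probability form her \emph{consideration set} \citep{CDL2019}.
\smallskip

\citet{HMX2025} and \citet{Melo2026} let the DM distrust her prior, so that she evaluates each learning strategy at a worst-case prior. This creates an identification problem. The usual method combines a known prior with state-dependent choice frequencies to compute posteriors and expected payoffs. Under ambiguity, the relevant prior is unknown, differs from the actual distribution of states, and changes with the menu. \citet[Section 6]{Melo2026} leaves open whether stochastic choice data with controlled priors can distinguish ambiguity from a prior that is fixed but wrong. A broader question is whether choices can distinguish ambiguity from information costs when neither has a known functional form.
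\smallskip

This paper shows that both can be recovered from consideration sets alone. The analyst knows the payoffs, can offer any finite menu over a finite state space, and records which actions are ever chosen. She does not observe the state, its distribution, the choice frequencies, or any choice between menus.

The DM has variational preferences, and her information cost is convex in the experiment and concave in the prior. We impose two further conditions. Information must have a positive marginal cost, and an action must not be used only in states that a worst-case prior rules out. These conditions cover Shannon costs with every $\phi$-divergence ball or penalty, and many costs that are not posterior separable. All results described below are for such a DM. The marginal cost condition cannot be dropped: when some information is free, consideration sets may say nothing about the probabilities of the DM's signals (Example~\ref{ex:free}).
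\smallskip

The first contribution is a recoverability theorem. Say that a menu $A$ displaces a menu $B$ if the DM, when offered their union, only ever chooses from $A$. This reveals that $A$ is worth at least as much as $B$. Many pairs of menus cannot be compared in this way, since the DM uses actions from both. Theorem~\ref{thm:chain} shows that whenever $A$ is worth strictly more than $B$, a finite chain of displacements leads from $A$ to $B$. It also bounds the size of the menus in the chain and the total distance that their payoffs travel.
\smallskip

The second contribution is identification. Consideration sets in menus of at most $2n$ actions determine the ambiguity index, the cost of every experiment with $n$ signals at every prior the DM entertains, and the optimal choice rules in every menu of $n$ actions (Theorem~\ref{thm:id}). The recovered values are stable. If a second DM leaves these consideration sets with probability at most $q$ in each state, then the two values of an $n$-action menu differ by at most $q$ times its payoff range. This constant does not depend on the cost, the ambiguity, or the numbers of states and actions.
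\smallskip

The third contribution concerns the effects of ambiguity. For a DM who entertains more than one prior, two binary menus refute every model with a fixed full-support prior (Corollary~\ref{cor:fixed}). This answers Melo's question, and the prior need not be controlled. Melo also shows that Kullback--Leibler ambiguity weakly enlarges the consideration set in the problem of finding the one good alternative. We prove that no such comparison holds across all menus: of two DMs in our class who value some menu differently, each sometimes considers an action that the other ignores (Corollary~\ref{cor:nest}).

\subsection{Related literature}\label{s11}

Earlier identification results for RI use other kinds of data. \citet{CD2015}, \citet{CCLN2020}, \citet{CDL2022}, and \citet{Denti2022} work with state-dependent choice frequencies and a known prior. \citet{Ellis2018} recovers the prior and the cost of partitional information from choices observed state by state. \citet{ES2010} and \citet{DDMO2017} start from preferences over menus. \citet{KZ2026} allow an unknown prior, with Shannon costs and observed choice probabilities.

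Closest to our question is \citet{Lin2022}. Building on \citet{Lu2016}, he recovers menu values and information costs from choice frequencies that are not conditioned on the state. His DM has a single prior, and he does not need our marginal cost condition. We dispense with the frequencies and allow ambiguity. To our knowledge, identification of general information costs from consideration sets is new even for a single prior.
\smallskip

Our model combines the robust RI models of \citet{HMX2025} and \citet{Melo2026} with the general ambiguity index of \citet{MMR2006}. \citet{Fabbri2024} studies RI with smooth ambiguity preferences.
\smallskip

Several ingredients of the proof have precedents. Weak displacement is the dominance relation of \citet{Kreps1979}. Tracing an indifference surface by short revealed-preference steps goes back to \citet{Samuelson1948} and \citet{Houthakker1950}; see also \citet{MasColell1977}. \citet{CCLN2020} recover costs by scaling the stakes, as our chains do. Mixing experiments and then merging their signals is a standard device \citep[see][]{LR2023}. The last step, from menu values to primitives, is the convex duality used by \citet{MMR2006}, \citet{ES2010}, and \citet{DDMO2017}.

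Finally, \citet{MAS2023} introduce the ignorance equivalent, a single action that in our terms both weakly displaces a menu and is weakly displaced by it. We use it for Shannon costs in Section~\ref{s5}. Its existence is a substantive restriction, closely tied to posterior separability \citep{DM2025}, and our main results do not require it.
\smallskip

Section~\ref{s2} sets out the model. Section~\ref{s3} states the recoverability theorem, and Section~\ref{s4} derives identification and its consequences. Section~\ref{s5} gives explicit chains for Shannon costs. Section~\ref{s6} discusses limitations. The proofs are in Appendix~\ref{Proofs}.

\section{The Robust RI Model}\label{s2}

The state space $\Theta$ is finite, with at least two elements. An action is identified with its vector of utilities, an \emph{act} $a\in\RR^\Theta$. A real number also denotes the corresponding constant act. A \emph{menu} $A$ is a nonempty finite set of acts. We write $A+f=\{a+f:a\in A\}$, and define the payoff range
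\[
D(A)\triangleq\max_{a\in A,\,\theta\in\Theta}a(\theta)-\min_{a\in A,\,\theta\in\Theta}a(\theta).
\]

An \emph{experiment} $P$ has finitely many signals and sends signal $s$ with probability $p_s(\theta)$ in state $\theta$. Under a prior $\nu$, signal $s$ has probability $x_s=\sum_\theta\nu(\theta)p_s(\theta)$. If $x_s>0$, its posterior is $\gamma_s(\theta)=\nu(\theta)p_s(\theta)/x_s$. A \emph{choice rule} for $A$ is an experiment with signal set $A$.

\subsection{Information costs and prior ambiguity}

A DM is a pair $(C,c)$, consisting of an information cost $C(P,\nu)\in[0,\infty]$ and an ambiguity index $c:\Delta(\Theta)\to[0,\infty]$.

\begin{assumption}[Robust RI]\label{A1}\leavevmode
\begin{enumerate}
\item[(a)] The index $c$ is convex and lower semicontinuous, has minimum zero, and is finite at some full-support prior $\mu$.
\item[(b)] For each $\nu$, the cost $C(\cdot,\nu)$ vanishes at uninformative experiments and does not increase under garbling. For each signal set, it is convex and lower semicontinuous.
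\item[(c)] For each $P$, the function $C(P,\cdot)$ is either identically $+\infty$, or finite, concave, and continuous. In the second case we call $P$ feasible.
\end{enumerate}
\end{assumption}

The value of a menu is
\begin{equation}\label{eq:V}
V(A)\triangleq\max_{P}\min_{\nu\in\Delta(\Theta)}\Big\{\sum_{\theta}\nu(\theta)\sum_{a\in A}p_a(\theta)a(\theta)-C(P,\nu)+c(\nu)\Big\},
\end{equation}
where $P$ ranges over feasible choice rules. We denote the expression in braces by $L_A(P,\nu)$.

The \emph{Shannon cost} is $\xi>0$ times the mutual information between state and signal under $\nu$. With this cost, (\ref{eq:V}) is the model of \citet{Melo2026} when $c$ is zero on a $\phi$-divergence ball around $\mu$ and infinite elsewhere. It is the model of \citet{HMX2025} when $c$ is a multiple of relative entropy. The DM has a \emph{fixed prior} if $c$ is finite at only one point. That prior has full support by part (a), but it need not be correct.

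Let $V_\nu(A)\triangleq\max_P\{\sum_\theta\nu(\theta)\sum_ap_a(\theta)a(\theta)-C(P,\nu)\}$ be the value of the ordinary RI problem at prior $\nu$.

\begin{lemma}\label{lem:minimax}
Under Assumption~\ref{A1}, the maximum in (\ref{eq:V}) is attained and
\begin{equation}\label{eq:minimax}
V(A)=\min_{\nu\in\Delta(\Theta)}\{V_\nu(A)+c(\nu)\}.
\end{equation}
Any optimal rule and any minimizer in (\ref{eq:minimax}) form a saddle point of $L_A$.
\end{lemma}

The minimizers in (\ref{eq:minimax}) are the \emph{worst-case priors} of $A$. We denote their set by $N(A)$.

\begin{definition}
A \emph{consideration set} of $A$ is a set $\{a\in A:p_a(\theta)>0\text{ for some }\theta\}$, where $P$ is an optimal rule for $A$.
\end{definition}

These are the acts that an observer would eventually see chosen, whatever the actual distribution of states, as long as that distribution has full support.

\subsection{Positive marginal cost}

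The main assumption says that it is costly to keep different posteriors apart, at a rate proportional to their probability.

\begin{assumption}[Positive marginal cost]\label{A2}
Let $\mathcal N$ be the convex hull of $\bigcup_AN(A)$. For each compact $\K\subseteq\mathcal N$ and each $r>0$, there is $\delta>0$ with the following property. If $\nu\in\K$, $P$ is feasible, and two signals $s,s'$ of positive probability satisfy $\|\gamma_s-\gamma_{s'}\|_1\ge r$, then merging them lowers $C(P,\nu)$ by at least $\delta\min\{x_s,x_{s'}\}$.
\end{assumption}

A worst-case prior may give some states probability zero. The last assumption prevents arbitrary behavior in those states from entering the data.

\begin{assumption}[No idle acts]\label{A3}
If an optimal rule for $A$ chooses $a$ with positive probability in some state, then it chooses $a$ with positive probability under every $\nu\in N(A)$.
\end{assumption}

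We check the assumptions for three families of costs. The first is Shannon. The second is the \emph{Cressie--Read cost} of order $k>1$,
\begin{equation}\label{eq:CR}
C(P,\nu)=\frac{\xi}{k(k-1)}\Big(\inf_{\alpha}\sum_\theta\nu(\theta)\sum_sp_s(\theta)^k\alpha_s^{1-k}-1\Big),
\end{equation}
where $\alpha$ ranges over full-support distributions on signals \citep{BDP2026,Melo2026}. The third is the \emph{posterior-separable cost}
\begin{equation}\label{eq:PS}
C(P,\nu)=\sum_sx_sF(\gamma_s)-F(\mu),
\end{equation}
with $x_s$ and $\gamma_s$ computed at $\mu$ for every $\nu$. Here $F$ is the sum of a continuous strictly convex function on $\Delta(\Theta)$ and a lower semicontinuous convex function that is finite at $\mu$.

\begin{proposition}\label{prop:examples}
Let $c$ satisfy Assumption~\ref{A1}(a). Then Assumptions~\ref{A1}--\ref{A3} hold in each of the following cases.
\begin{enumerate}
\item[(i)] $C$ is the Shannon cost.
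\item[(ii)] The index $c$ is finite only at full-support priors, or is a positive multiple of relative entropy with respect to $\mu$. The cost is $C=C_0+C_1$, where $C_0$ belongs to one of the three families and $C_1$ is any cost, possibly zero, satisfying Assumption~\ref{A1}(b)--(c).
\end{enumerate}
\end{proposition}

Part (i) allows kinks and worst-case priors without full support, as under Average Value-at-Risk ambiguity. For the indices in part (ii), any cost allowed by Assumption~\ref{A1} qualifies once an arbitrarily small multiple of mutual information is added.

\section{Revealed Preference over Menus}\label{s3}

\begin{definition}
A menu $A$ \emph{displaces} $B$, written $A\rhd B$, if every consideration set of $A\cup B$ is contained in $A$. It \emph{weakly displaces} $B$, written $A\unrhd B$, if some consideration set of $A\cup B$ is contained in $A$. Equivalently, $A\unrhd B$ if $V(A\cup B)=V(A)$.
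\end{definition}

We measure how far $B$ extends above $A$ by
\[
e(A,B)\triangleq\max_{b\in B}\,\min_{a\in A}\,\max_{\theta}\,\big(b(\theta)-a(\theta)\big)_+ .
\]

\begin{lemma}\label{lem:link}
Let Assumption~\ref{A1} hold.
\begin{enumerate}
\item[(i)] If some optimal rule for $A\cup B$ chooses outside $A$ with probability at most $q$ in each state, then $V(B)\le V(A)+q\,e(A,B)$.
\item[(ii)] If Assumption~\ref{A3} also holds and $A\unrhd B$, then $A\rhd B-t$ for every $t>0$.
\end{enumerate}
\end{lemma}

A \emph{chain} from $A_0$ to $A_K$ is a finite sequence $A_0\rhd A_1\rhd\cdots\rhd A_K$. It has $K$ \emph{links}, and its \emph{length} is $\sum_ke(A_{k-1},A_k)$. An analyst who offers the menus $A_{k-1}\cup A_k$ will see choices only from $A_{k-1}$, however the DM breaks ties. Part (i) with $q=0$ then tells her that $V(A_0)\ge V(A_K)$. Our main result is that this reasoning recovers every strict ranking.

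\begin{theorem}\label{thm:chain}
Let Assumptions~\ref{A1}--\ref{A3} hold. Let $A$ be a menu with at most $n$ acts, and let $\eta>0$. There is a chain from $\{V(A)+\eta\}$ to $A$ and a chain from $A$ to $\{V(A)-\eta\}$. Each consists of menus with at most $n$ acts and has length at most $D(A)+\eta$. Consequently,
\begin{equation}\label{eq:revealed}
V(A)=\sup\{t\in\RR:\text{there is a chain from $A$ to $\{t\}$}\},
\end{equation}
and $V(A)>V(B)$ implies that there is a chain from $A$ to $B$.
\end{theorem}

The proof insures the DM gradually. Suppose she takes act $a$ at posterior $\gamma_a$. Offer her, next to each $a$, the slightly safer act $(1-\varepsilon)a+\varepsilon\,\EE_{\gamma_a}[a]$. She could profit from having both versions only by learning more. The stakes of that extra learning are of order $\varepsilon$, so by Assumption~\ref{A2} a discount of order $o(\varepsilon)$ on either menu makes the other displace it. Repeating the step turns every act into a constant, and the value of a menu of constants is its largest element. The probabilities of the acts are never used.

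Ambiguity makes this step delicate. The worst-case prior can jump when payoffs move slightly, and the posteriors jump with it. Insurance that is fair before the step may then be unfair after it. We therefore price the insurance at the posteriors of the \emph{new} menu, which requires a fixed point. We also have to assign posteriors to acts that are not currently chosen. A minimization argument then joins the small steps into a finite chain.

\begin{example}[Free information]\label{ex:free}
Take two states and a fixed uniform prior. The DM has a free signal under which the posterior of the first state is $1/4$, $1/2$, or $3/4$, with probabilities $\lambda$, $1-2\lambda$, and $\lambda$, where $0<\lambda<1/2$. Its garblings are free, and all other experiments are infeasible. Assumptions~\ref{A1} and~\ref{A3} hold. A consideration set is any union of three nonempty sets of best replies, one for each posterior. Thus consideration sets do not depend on $\lambda$, although values and choice probabilities do.
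\end{example}

\section{Identification}\label{s4}

We now compare $(C,c)$ with a rival explanation $(\tilde C,\tilde c)$ of the same data, whose value function is $\tilde V$. The rival need not have a positive marginal cost.

\begin{theorem}\label{thm:id}
Let $(C,c)$ satisfy Assumptions~\ref{A1}--\ref{A3}, and let $(\tilde C,\tilde c)$ satisfy Assumption~\ref{A1}. Fix $n\ge1$ and $q\ge0$. Suppose that, in every menu with at most $2n$ acts, the first DM has a consideration set and the second has an optimal rule that chooses outside this set with probability at most $q$ in each state. Then
\begin{equation}\label{eq:stable}
|V(A)-\tilde V(A)|\le q\,D(A)\qquad\text{whenever }|A|\le n.
\end{equation}
If $q=0$, then in addition:
\begin{enumerate}
\item[(i)] $c=\tilde c$;
\item[(ii)] $C(P,\nu)=\tilde C(P,\nu)$ whenever $P$ has at most $n$ signals and $c(\nu)<\infty$;
\item[(iii)] the two DMs have the same optimal choice rules and the same worst-case priors in every menu with at most $n$ acts.
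\end{enumerate}
\end{theorem}

In particular, one consideration set from each menu identifies the model, and binary menus suffice for the ambiguity index. The restriction to $c(\nu)<\infty$ cannot be removed, because costs at other priors do not affect (\ref{eq:V}). Once $V$ has been obtained from (\ref{eq:revealed}), the primitives are given by
\begin{align}
c(\nu)&=\sup_{f\in\RR^\Theta}\{V(\{f\})-\EE_\nu[f]\},\label{eq:c}\\
V_\nu(A)+c(\nu)&=\sup_{f\in\RR^\Theta}\{V(A+f)-\EE_\nu[f]\},\label{eq:Vnu}\\
C(P,\nu)&=\sup_{u_1,\dots,u_n\in\RR^\Theta}\Big\{\sum_{\theta,i}\nu(\theta)p_i(\theta)u_i(\theta)-V_\nu(\{u_1,\dots,u_n\})\Big\}.\label{eq:C}
\end{align}
In (\ref{eq:C}), $P$ has signals $1,\dots,n$ and $\nu$ has full support.

\begin{remark}
Assumption~\ref{A3} enters only through Lemma~\ref{lem:link}(ii). Without it, Theorem~\ref{thm:chain} holds with $\unrhd$ in place of $\rhd$. Theorem~\ref{thm:id} then holds if its hypothesis is imposed for every consideration set of the first DM.
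\end{remark}

\subsection{Ambiguity versus a fixed prior}

Adding the same act $f$ to every element of a menu exposes the DM to a background risk that she cannot affect. A DM with a fixed prior ignores it, whether or not her prior is correct. Every other DM in our class reacts to it in some binary menu.

\begin{corollary}\label{cor:fixed}
Let Assumptions~\ref{A1}--\ref{A3} hold, and suppose that the DM does not have a fixed prior. Then there are acts $a\ne b$ and $f$, and a number $t>0$, such that
\begin{enumerate}
\item[(i)] she chooses only $a$ from $\{a,b+t\}$, and
\item[(ii)] she considers $b+f$ in $\{a+f,b+f\}$,
\end{enumerate}
whichever optimal rules she uses. No DM who satisfies Assumption~\ref{A1} and has a fixed prior can produce both observations, whichever optimal rules she uses.
\end{corollary}

\subsection{Comparing consideration sets}

It is tempting to expect that more ambiguity, or cheaper information, always makes the DM consider more actions. Neither does.

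\begin{corollary}\label{cor:nest}
Let two DMs satisfy Assumptions~\ref{A1}--\ref{A3}, and suppose that they value some menu with at most $n$ acts differently. Then there is a menu with at most $2n$ acts in which every consideration set of the second DM contains an act that belongs to no consideration set of the first. There is also such a menu with the roles reversed.
\end{corollary}

Results showing that ambiguity enlarges consideration sets must therefore restrict the payoffs, as the one in \citet[Section 5.1]{Melo2026} does.

\subsection{Finitely many choices}

No finite sample proves that an act is never chosen, and a chain may have very many links. Because its length is bounded, the number of links does not affect the sample needed to test a model.

\begin{proposition}\label{prop:test}
Let $(C,c)$ satisfy Assumptions~\ref{A1}--\ref{A3}. Fix $\varepsilon>0$ and a menu $A$ with $|A|\le n$ and $D(A)>0$. There is a lottery over finitely many menus, each with at most $2n$ acts, with the following property. Let the state be drawn independently of the menu, from any distribution that gives each state probability at least $\pi>0$. Let the drawn menu be given to any DM who satisfies Assumption~\ref{A1} and has $|\tilde V(A)-V(A)|\ge\varepsilon$. Then, with probability at least $\pi\varepsilon/(3D(A))$, she chooses an act that lies in no consideration set of $(C,c)$.
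\end{proposition}

Consider the test that rejects $(C,c)$ when such an act is chosen. It never rejects the true model. With at least $3D(A)\log(1/\alpha)/(\pi\varepsilon)$ independent trials, each treated by the DM as a separate problem, it has power at least $1-\alpha$ against all these alternatives. The analyst does not need to observe the states.

\section{Application: Shannon Costs}\label{s5}

For Shannon costs the chains can be written down and their links counted. Let $H(x,\theta)=\xi\log\sum_{a\in A}x_ae^{a(\theta)/\xi}$. By \citet{MM2015} and \citet{CDL2019},
\begin{equation}\label{eq:MM}
V_\nu(A)=\max_{x\in\Delta(A)}\EE_\nu[H(x,\cdot)],
\end{equation}
and $x$ attains the maximum if and only if
\begin{equation}\label{eq:CDL}
\EE_\nu\big[e^{(a-H(x,\cdot))/\xi}\big]\le1\qquad\text{for all }a\in A.
\end{equation}
A \emph{weak chain} is a chain with $\unrhd$ in place of $\rhd$. By Lemma~\ref{lem:link}(ii), it becomes a chain after its menus are shifted by arbitrarily small constants.

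\begin{proposition}\label{prop:shannon}
Let $C$ be the Shannon cost, let $c$ satisfy Assumption~\ref{A1}(a), and let $K\ge1$ be an integer.
\begin{enumerate}
\item[(i)] For every menu $A$ there are constants $\underline t$ and $\overline t$, each within
\[
\frac1K\Big(D(A)+\frac{D(A)^2}{8\xi}\Big)
\]
of $V(A)$, and weak chains with $K+1$ links from $\{\overline t\}$ to $A$ and from $A$ to $\{\underline t\}$. All their menus other than $A$ are singletons.
\item[(ii)] Suppose the DM has the fixed prior $\mu$. A weak chain with $K$ links from $\{f\}$ to a constant $\{t\}$, through menus of any size, exists if and only if
\begin{equation}\label{eq:entropic}
t\le-K\xi\log\EE_\mu\big[e^{-f/(K\xi)}\big].
\end{equation}
\end{enumerate}
\end{proposition}

The bound in part (i) is the same for every ambiguity index. The right side of (\ref{eq:entropic}) equals $\EE_\mu[f]-\operatorname{Var}_\mu(f)/(2K\xi)+O(K^{-2})$, so the rate $1/K$ cannot be improved for chains. For example, take $\xi=1$ and a bet that pays $\pm1$ with equal probability, whose value is zero. The best lower bounds from one, two, and ten links are approximately $-0.434$, $-0.240$, and $-0.050$.

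\section{Final Remarks}\label{s6}

Under Assumptions~\ref{A1}--\ref{A3}, the actions that a DM ever takes determine her optimal choice probabilities, the cost of her information, and her distrust of her prior. Ambiguity and inattention can therefore be separated without a functional form for either.

The argument relies on known utilities, a single DM or a homogeneous population, and the freedom to vary payoffs. Three questions remain. We do not know whether a cost that is strictly increasing in informativeness, without the rate in Assumption~\ref{A2}, is enough for identification. We bound the number of links only for Shannon costs. Finally, we show that the model is determined by its consideration sets, but we do not characterize which patterns of consideration sets it can generate.

\begin{thebibliography}{99}
\small

\bibitem[Bloedel et~al.(2026)]{BDP2026} A.~W. Bloedel, T.~Denti, and L.~Pomatto. Modeling information acquisition: divergences, duality, and discrete choice. arXiv:2510.03482, 2026.

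\bibitem[Caplin et~al.(2020)]{CCLN2020} A.~Caplin, D.~Csaba, J.~Leahy, and O.~Nov. Rational inattention, competitive supply, and psychometrics. \emph{Quarterly Journal of Economics}, 135, 2020.

\bibitem[Caplin and Dean(2015)]{CD2015} A.~Caplin and M.~Dean. Revealed preference, rational inattention, and costly information acquisition. \emph{American Economic Review}, 105, 2015.

\bibitem[Caplin et~al.(2019)]{CDL2019} A.~Caplin, M.~Dean, and J.~Leahy. Rational inattention, optimal consideration sets, and stochastic choice. \emph{Review of Economic Studies}, 86, 2019.

\bibitem[Caplin et~al.(2022)]{CDL2022} A.~Caplin, M.~Dean, and J.~Leahy. Rationally inattentive behavior: characterizing and generalizing Shannon entropy. \emph{Journal of Political Economy}, 130, 2022.

\bibitem[de~Oliveira et~al.(2017)]{DDMO2017} H.~de~Oliveira, T.~Denti, M.~Mihm, and K.~Ozbek. Rationally inattentive preferences and hidden information costs. \emph{Theoretical Economics}, 12, 2017.

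\bibitem[de~Oliveira and Mensch(2025)]{DM2025} H.~de~Oliveira and J.~Mensch. Posterior-separable costs and menu preferences. arXiv:2511.09424, 2025.

\bibitem[Denti(2022)]{Denti2022} T.~Denti. Posterior separable cost of information. \emph{American Economic Review}, 112, 2022.

\bibitem[Ellis(2018)]{Ellis2018} A.~Ellis. Foundations for optimal inattention. \emph{Journal of Economic Theory}, 173, 2018.

\bibitem[Ergin and Sarver(2010)]{ES2010} H.~Ergin and T.~Sarver. A unique costly contemplation representation. \emph{Econometrica}, 78, 2010.

\bibitem[Fabbri(2024)]{Fabbri2024} F.~Fabbri. Rational inattention with ambiguity aversion. Working paper, 2024.

\bibitem[Hansen et~al.(2025)]{HMX2025} L.~P. Hansen, J.~Miao, and H.~Xing. Robust inattentive discrete choice. \emph{Proceedings of the National Academy of Sciences}, 122, 2025.

\bibitem[Houthakker(1950)]{Houthakker1950} H.~S. Houthakker. Revealed preference and the utility function. \emph{Economica}, 17, 1950.

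\bibitem[Kreps(1979)]{Kreps1979} D.~M. Kreps. A representation theorem for ``preference for flexibility''. \emph{Econometrica}, 47, 1979.

\bibitem[Kristensen and Zhu(2026)]{KZ2026} D.~Kristensen and R.~Zhu. Identification of rational inattention--additive random utility models. arXiv:2611.14752, 2026.

\bibitem[Lin(2022)]{Lin2022} Y.-H. Lin. Stochastic choice and rational inattention. \emph{Journal of Economic Theory}, 202, 2022.

\bibitem[Lipnowski and Ravid(2023)]{LR2023} E.~Lipnowski and D.~Ravid. Predicting choice from information costs. arXiv:2205.10434, 2023.

\bibitem[Lu(2016)]{Lu2016} J.~Lu. Random choice and private information. \emph{Econometrica}, 84, 2016.

\bibitem[Maccheroni et~al.(2006)]{MMR2006} F.~Maccheroni, M.~Marinacci, and A.~Rustichini. Ambiguity aversion, robustness, and the variational representation of preferences. \emph{Econometrica}, 74, 2006.

\bibitem[Mas-Colell(1977)]{MasColell1977} A.~Mas-Colell. The recoverability of consumers' preferences from market demand behavior. \emph{Econometrica}, 45, 1977.

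\bibitem[Mat\v{e}jka and McKay(2015)]{MM2015} F.~Mat\v{e}jka and A.~McKay. Rational inattention to discrete choices: a new foundation for the multinomial logit model. \emph{American Economic Review}, 105, 2015.

\bibitem[Melo(2026)]{Melo2026} E.~Melo. Distributionally robust rational inattention. arXiv:2611.11855, 2026.

\bibitem[M\"uller-Itten et~al.(2023)]{MAS2023} M.~M\"uller-Itten, R.~Armenter, and Z.~R. Stangebye. Rational inattention via ignorance equivalence. Federal Reserve Bank of Philadelphia Working Paper 21-29, revised 2023.

\bibitem[Rockafellar(1970)]{Rock1970} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Samuelson(1948)]{Samuelson1948} P.~A. Samuelson. Consumption theory in terms of revealed preference. \emph{Economica}, 15, 1948.

\bibitem[Sims(2003)]{Sims2003} C.~A. Sims. Implications of rational inattention. \emph{Journal of Monetary Economics}, 50, 2003.

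\bibitem[Sion(1958)]{Sion1958} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.

\end{thebibliography}

\appendix
\section{Proofs}\label{Proofs}

A \emph{list} is a tuple $u=(u_1,\dots,u_n)$ of acts, possibly with repetitions, and $\|u\|=\max_{i,\theta}|u_i(\theta)|$. A rule for a list has signals $1,\dots,n$. Merging signals, relabeling them, and adding or deleting signals that never occur are all garblings. Hence the values $V_\nu(u)$ and $V(u)$ depend only on the set of entries of $u$, and we treat lists as menus when convenient. We write $u\cup v$ for concatenation, identify $w\in\RR^n$ with a list of constant acts, and write $\nu\cdot f$ for $\EE_\nu[f]$.

\subsection{Proof of Lemma~\ref{lem:minimax}}
Let $\underline\mu=\min_\theta\mu(\theta)$. For every $\nu$ there is a prior $\nu'$ with $\mu=\underline\mu\nu+(1-\underline\mu)\nu'$. Concavity and nonnegativity give $C(P,\nu)\le C(P,\mu)/\underline\mu$. For $T>0$, define the nonempty compact convex sets
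\[
X_T=\{P:C(P,\mu)\le T\},\qquad Y_T=\{\nu:c(\nu)\le D(A)+T/\underline\mu\}.
\]
Let $c(\nu_0)=0$. If $P\in X_T$ and $\nu\notin Y_T$, then $L_A(P,\nu)>\max_{a,\theta}a(\theta)\ge L_A(P,\nu_0)$. So priors outside $Y_T$ can be ignored. On $X_T\times Y_T$, the function $L_A$ is finite, concave and upper semicontinuous in $P$, and convex and lower semicontinuous in $\nu$. The minimax theorem of \citet{Sion1958} gives
\[
\max_{P\in X_T}\min_{\nu\in\Delta(\Theta)}L_A(P,\nu)=\min_{\nu\in\Delta(\Theta)}\max_{P\in X_T}L_A(P,\nu).
\]
A rule with $C(P,\mu)>D(A)+c(\mu)$ does worse than an uninformative rule. Hence, for large $T$, the left side equals $V(A)$ and the maximum in (\ref{eq:V}) is attained. On the right, we minimize lower semicontinuous functions on a compact set, and they increase to $V_\nu(A)+c(\nu)$ as $T\to\infty$. Their minima therefore converge to its minimum. This proves (\ref{eq:minimax}).

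If $P$ is optimal and $\nu\in N(A)$, then
\[
V(A)=\min_{\nu'}L_A(P,\nu')\le L_A(P,\nu)\le V_\nu(A)+c(\nu)=V(A),
\]
so $(P,\nu)$ is a saddle point.\eproof
\medskip

We use four further consequences of Assumption~\ref{A1}.
\begin{enumerate}
\item[(F1)] $V_\nu(A+f)=V_\nu(A)+\nu\cdot f$. Adding a constant $t$ to a menu adds $t$ to its value and preserves its optimal rules. A menu of constants is worth its largest element.
\item[(F2)] If each act of $B$ is weakly dominated by an act of $A$, then $V_\nu(B)\le V_\nu(A)$ and $V(B)\le V(A)$. Indeed, replacing each act by one that dominates it is a garbling. With (F1), this makes $V_\nu$ and $V$ $1$-Lipschitz on lists.
\item[(F3)] $V_\nu(u)$ is convex in $u$, convex in $\nu$, and jointly continuous. In $u$ it is a supremum of affine functions. In $\nu$ it is a finite-valued supremum of continuous convex functions, and hence is convex and lower semicontinuous. A finite convex function on a polytope is also upper semicontinuous \citep[Thm.~10.2]{Rock1970}. Joint continuity then follows from (F2).
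\item[(F4)] The correspondence $u\mapsto N(u)$ has nonempty convex values and a closed graph. This follows from (F2), (F3), and the convexity and lower semicontinuity of $c$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:examples}}
Let $F$ be convex and $0<x\le x'$. The merged posterior $\bar\gamma=(x\gamma+x'\gamma')/(x+x')$ is the average of $(\gamma+\gamma')/2$ and $\gamma'$ with weights proportional to $2x$ and $x'-x$. Therefore
\begin{equation}\label{eq:merge}
xF(\gamma)+x'F(\gamma')-(x+x')F(\bar\gamma)\ge x\Big[F(\gamma)+F(\gamma')-2F\Big(\frac{\gamma+\gamma'}2\Big)\Big].
\end{equation}
If $F$ is continuous and strictly convex, the bracket has a positive lower bound on the compact set $\{\|\gamma-\gamma'\|_1\ge r\}$.

\emph{Part (i).} The properties in Assumption~\ref{A1}(b)--(c) are standard for mutual information. Assumption~\ref{A2} follows from (\ref{eq:merge}) with $F(\gamma)=\xi\sum_\theta\gamma(\theta)\log\gamma(\theta)$, which does not depend on $\nu$.

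For Assumption~\ref{A3}, let $P$ be optimal and $\nu\in N(A)$. Suppose an act has probability zero under $\nu$ and probability $y>0$ under $\mu$. Put $\nu_t=(1-t)\nu+t\mu$. Mutual information is the entropy of the signal minus a linear function of the prior. Moving from $\nu$ to $\nu_t$ therefore raises it by at least $yt\log(1/t)-O(t)$. The expected payoff changes by $O(t)$, and $c(\nu_t)\le c(\nu)+tc(\mu)$. Hence $L_A(P,\nu_t)<L_A(P,\nu)$ for small $t>0$, contrary to Lemma~\ref{lem:minimax}.

\emph{Part (ii).} All worst-case priors have full support. This is immediate if $c$ is finite only at such priors. For relative entropy, suppose $\nu$ lacks full support. Then $c(\nu_t)$ has slope $-\infty$ at $t=0$, while $V_{\nu_t}(A)\le V_\nu(A)+O(t)$ by convexity, so $\nu\notin N(A)$. Assumption~\ref{A3} follows, and Assumption~\ref{A2} needs checking only on compact sets $\K$ of full-support priors. Adding $C_1$ preserves Assumption~\ref{A1} and cannot reduce the saving from a merger. It thus suffices to treat $C_0$, and the Shannon case was done above.

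For (\ref{eq:CR}), H\"older's inequality gives
\[
C_0(P,\nu)=\frac{\xi(Z^k-1)}{k(k-1)},\qquad Z=\sum_s\Big(\sum_\theta\nu(\theta)p_s(\theta)^k\Big)^{1/k}\ge1.
\]
This formula gives continuity and Assumption~\ref{A1}(b), and (\ref{eq:CR}) gives concavity in $\nu$. For $\nu\in\K$ we have $Z=\sum_sx_sF_\nu(\gamma_s)$, where $F_\nu(\gamma)=(\sum_\theta\gamma(\theta)^k\nu(\theta)^{1-k})^{1/k}$. This function is strictly convex on the simplex and jointly continuous in $(\nu,\gamma)$. So (\ref{eq:merge}) bounds the fall in $Z$ uniformly over $\K$. Since $Z\ge1$, the cost falls by at least $\xi/(k-1)$ times as much.

For (\ref{eq:PS}), Assumption~\ref{A1}(b) follows from Jensen's inequality and the convexity and lower semicontinuity of the perspective of $F$. Part (c) holds because the cost does not depend on $\nu$. Applying (\ref{eq:merge}) to the strictly convex summand of $F$ gives the required saving in terms of probabilities and posteriors under $\mu$. The ratios $\nu(\theta)/\mu(\theta)$ are bounded above and away from zero on $\K$. Hence signal probabilities, and distances between posteriors, are comparable under $\nu$ and $\mu$, uniformly over $\nu\in\K$. Assumption~\ref{A2} follows.\eproof

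\subsection{Proof of Lemma~\ref{lem:link}}
(i) Let $P$ be the given rule. Replace each $b\in B\setminus A$ by an act $a\in A$ with $a\ge b-e(A,B)$. The resulting rule $P'$ for $A$ is a garbling of $P$, and it loses at most $q\,e(A,B)$ in each state. So $L_A(P',\nu)\ge L_{A\cup B}(P,\nu)-q\,e(A,B)$ for all $\nu$. Therefore $V(A)+q\,e(A,B)\ge V(A\cup B)\ge V(B)$.

(ii) Let $M=A\cup(B-t)$ and $\nu\in N(A\cup B)$. By (F2),
\[
V(A)\le V(M)\le V_\nu(M)+c(\nu)\le V_\nu(A\cup B)+c(\nu)=V(A).
\]
Hence $\nu\in N(M)$ and $V_\nu(M)=V_\nu(A\cup B)$. Let $P$ be optimal for $M$. By Lemma~\ref{lem:minimax}, it attains $V_\nu(M)$. If it ever chooses outside $A$, then by Assumption~\ref{A3} it does so with positive probability under $\nu$. Raising each act of $M\setminus A$ by $t$ then yields a rule for $A\cup B$ that costs no more and pays strictly more under $\nu$. This contradicts $V_\nu(M)=V_\nu(A\cup B)$.\eproof

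\subsection{Proof of Theorem~\ref{thm:chain}}
The proof rests on two lemmas. The first attaches a posterior to every act of a list, including acts that are not chosen.

Fix a compact set $\K\subseteq\mathcal N$. For $0<r\le2$, let $\delta(r)$ be the largest $\delta\in(0,1]$ that satisfies Assumption~\ref{A2}, and let $\delta(0)=0$. This function is nondecreasing. For $t\ge0$ define
\[
\omega(t)\triangleq\sup_{0\le r\le2}\{tr-\delta(r)\}\ge0 .
\]
For each $r_0\in(0,2]$ we have $\omega(t)\le tr_0$ once $2t\le\delta(r_0)$. Thus $\omega(t)=o(t)$ as $t\downarrow0$.

For $\gamma=(\gamma_1,\dots,\gamma_n)\in\Delta(\Theta)^n$ and a list $h$ of $n$ acts, define the list $T_\gamma h$ by
\[
(T_\gamma h)_i\triangleq h_i-\gamma_i\cdot h_i-\omega(\|h\|).
\]
For a list $u$ of $n$ acts and $\nu\in\K$, let
\[
\Gamma(u,\nu)\triangleq\big\{\gamma\in\Delta(\Theta)^n:\ V_\nu\big(u\cup(u+T_\gamma h)\big)\le V_\nu(u)\text{ for all }h\big\}.
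\]
By (\ref{eq:minimax}) and (F2),
\begin{equation}\label{eq:reject}
\nu\in N(u)\cap\K\ \text{ and }\ \gamma\in\Gamma(u,\nu)\quad\Longrightarrow\quad u\unrhd u+T_\gamma h\ \text{ for all }h.
\end{equation}

\begin{lemma}\label{lem:Gamma}
Under Assumptions~\ref{A1} and~\ref{A2}, the correspondence $\Gamma$ has nonempty convex values and a closed graph.
\end{lemma}

\noindent\emph{Proof.} For fixed $h$, the list $T_\gamma h$ is affine in $\gamma$. Convexity and closedness therefore follow from (F3). We prove nonemptiness in two steps. All probabilities, posteriors, and costs are computed at $\nu$, and net payoff means expected payoff minus cost.

\emph{Step 1 (all acts are chosen).} Suppose a rule $P$ attains $V_\nu(u)$ and has $x_i>0$ for all $i$. We show that its posteriors $\gamma=(\gamma_i)$ belong to $\Gamma(u,\nu)$.

Let $Q$ be any feasible experiment with $2n$ signals, labeled $i$ and $i'$ for $i=1,\dots,n$. Let $y_i$ and $\beta_i$ be the probability and the posterior of signal $i'$, with $\beta_i=\gamma_i$ if $y_i=0$. Let $U$ be the net payoff of $Q$ when both $i$ and $i'$ lead to the act $u_i$.

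Choose $t\in(0,1)$ with $ty_i\le(1-t)x_i$ for all $i$. Consider the experiment with $3n$ signals that runs $P$ with probability $1-t$ and $Q$ with probability $t$, and keeps their signals distinct. By convexity, it costs at most $(1-t)C(P,\nu)+tC(Q,\nu)$. For each $i$ in turn, merge signal $i'$ of $Q$ with signal $i$ of $P$. These pairs are disjoint, so by Assumption~\ref{A2} the mergers save at least $t\sum_iy_i\delta(\|\beta_i-\gamma_i\|_1)$. Then merge signal $i$ of $Q$ into the same signal, which does not raise the cost. The result is a rule for $u$, so
\[
V_\nu(u)\ge(1-t)V_\nu(u)+tU+t\sum_iy_i\,\delta(\|\beta_i-\gamma_i\|_1).
\]
Equivalently,
\begin{equation}\label{eq:slack}
U+\sum_iy_i\,\delta(\|\beta_i-\gamma_i\|_1)\le V_\nu(u).
\end{equation}
Now use $Q$ as a rule for $u\cup(u+T_\gamma h)$, so that $i'$ leads to $u_i+(T_\gamma h)_i$. Its net payoff is
\[
U+\sum_iy_i\big[(\beta_i-\gamma_i)\cdot h_i-\omega(\|h\|)\big].
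\]
By the definition of $\omega$, the $i$th bracket is at most $\delta(\|\beta_i-\gamma_i\|_1)$. By (\ref{eq:slack}), the net payoff is at most $V_\nu(u)$. Since $Q$ and $h$ were arbitrary, $\gamma\in\Gamma(u,\nu)$.

\emph{Step 2 (the general case).} Let $\Phi(P)$ be the net payoff of a rule $P$ for $u$. It is concave and upper semicontinuous. For $\kappa>0$, let $P^\kappa$ maximize $\Phi(P)+\kappa\sum_i\log x_i(P)$. This objective is finite at the uniform uninformative rule. So $P^\kappa$ is feasible and $x_i(P^\kappa)>0$ for all $i$. Put $w_i=\kappa/x_i(P^\kappa)>0$.

Take the one-sided derivative of the objective at $P^\kappa$ toward any feasible rule $P$. Concavity of $\Phi$ gives
\[
\Phi(P)+\sum_iw_ix_i(P)\le\Phi(P^\kappa)+\sum_iw_ix_i(P^\kappa)=\Phi(P^\kappa)+n\kappa.
\]
Hence $P^\kappa$ attains $V_\nu(u+w)$, and $V_\nu(u+w)\le V_\nu(u)+n\kappa$. Step 1 provides $\gamma^\kappa\in\Gamma(u+w,\nu)$. Since $w\ge0$, (F2) gives, for every $h$,
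\[
V_\nu\big(u\cup(u+T_{\gamma^\kappa}h)\big)\le V_\nu\big((u+w)\cup(u+w+T_{\gamma^\kappa}h)\big)\le V_\nu(u)+n\kappa.
\]
Any limit point of $\gamma^\kappa$ as $\kappa\downarrow0$ belongs to $\Gamma(u,\nu)$.\eproof
\medskip

For two lists of $n$ acts, define the \emph{gap}
\[
d(u,v)\triangleq\min\{t\ge0:\ u\unrhd v-t\ \text{ and }\ v\unrhd u-t\}.
\]
By (F2), the set on the right is a closed half-line that contains $\|u-v\|$. The second lemma says that risk can be removed in small steps with a negligible gap.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $u$ and $z$ be lists of $n$ acts, and put $R=\|z\|$. There are numbers $\varepsilon_j\downarrow0$ and vectors $b^j\in[-R,R]^n$ such that
\[
d\big(u,\;u+\varepsilon_j(b^j-z)\big)=o(\varepsilon_j).
\]
\end{lemma}

\noindent\emph{Proof.} Let $\K$ be the convex hull of the sets $N(v)$ with $\|v-u\|\le2R$. By (F4), it is a compact convex subset of $\mathcal N$. Define $\omega$ and $\Gamma$ for this $\K$. For $\gamma\in\Delta(\Theta)^n$ and $0<\varepsilon\le1$, put
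\[
b(\gamma)=(\gamma_i\cdot z_i)_{i\le n}\in[-R,R]^n,\qquad v_\varepsilon(\gamma)=u+\varepsilon\big(b(\gamma)-z\big).
\]
By (F4) and Lemma~\ref{lem:Gamma}, the correspondence
\[
(\nu,\gamma)\longmapsto N\big(v_\varepsilon(\gamma)\big)\times\Gamma\big(v_\varepsilon(\gamma),\nu\big)
\]
maps $\K\times\Delta(\Theta)^n$ into itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem it has a fixed point $(\nu^\varepsilon,\gamma^\varepsilon)$. Write $v^\varepsilon=v_\varepsilon(\gamma^\varepsilon)$. Since $v^\varepsilon+T_{\gamma^\varepsilon}(\varepsilon z)=u-\omega(\varepsilon R)$, implication (\ref{eq:reject}) gives
\begin{equation}\label{eq:back}
v^\varepsilon\unrhd u-\omega(\varepsilon R).
\end{equation}

Choose $\varepsilon_j\downarrow0$ along which $(\nu^\varepsilon,\gamma^\varepsilon)$ converges, to $(\nu,\gamma)$ say. As $v^\varepsilon\to u$, the closed graphs give $\nu\in N(u)$ and $\gamma\in\Gamma(u,\nu)$. Applying (\ref{eq:reject}) at $u$ with $h=-\varepsilon z$ yields $u\unrhd v_\varepsilon(\gamma)-\omega(\varepsilon R)$. By (F2), it follows that
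\begin{equation}\label{eq:forward}
u\unrhd v^\varepsilon-\omega(\varepsilon R)-\varepsilon\|b(\gamma^\varepsilon)-b(\gamma)\|.
\end{equation}
Along the sequence, the discounts in (\ref{eq:back}) and (\ref{eq:forward}) are $o(\varepsilon_j)$. Take $b^j=b(\gamma^{\varepsilon_j})$.\eproof
\medskip

We now prove the theorem. Let $z$ be a list of $n$ acts whose set of entries is $A$. By (F1), we may add a constant so that $R\triangleq\|z\|=D(A)/2$.

\emph{Step 1 (a short path to a list of constants).} Put $\sigma=\eta/(3(2R+\eta))$ and $\ell=2R+\eta/2$. For a list $v$, let
\[
\rho(v)=\inf\sum_{k=1}^J\Big[d(u^{k-1},u^k)+\sigma\|u^k-u^{k-1}\|\Big],
\]
where the infimum is over finite sequences $z=u^0,\dots,u^J=v$ of lists of $n$ acts. Then $\rho(z)=0$ and
\begin{equation}\label{eq:rho}
\rho(v')\le\rho(v)+d(v,v')+\sigma\|v'-v\|.
\end{equation}
Since $d(v,v')\le\|v'-v\|$, the function $\rho$ is Lipschitz. Hence $\rho(sz+w)+\sigma\ell s$ attains a minimum on the compact set
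\[
\mathcal Z=\{(s,w)\in[0,1]\times\RR^n:\|w\|\le R(1-s)\}.
\]

Suppose a minimizer $(s,w)$ has $s>0$. Apply Lemma~\ref{lem:step} with $u=sz+w$. For large $j$, the point $(s-\varepsilon_j,\,w+\varepsilon_jb^j)$ lies in $\mathcal Z$. By (\ref{eq:rho}), moving there changes the objective by at most
\[
o(\varepsilon_j)+2\sigma R\varepsilon_j-\sigma\ell\varepsilon_j=o(\varepsilon_j)-\sigma\eta\varepsilon_j/2 .
\]
This is negative for large $j$, a contradiction. So the minimizer has $s=0$. Comparing it with $(1,0)$ gives $\rho(w)\le\sigma\ell<\sigma(2R+\eta)=\eta/3$. There is therefore a sequence $z=u^0,\dots,u^J=w$, ending at a list of constants, with
\begin{equation}\label{eq:path}
\sum_kd(u^{k-1},u^k)<\eta/3,\qquad\sum_k\|u^k-u^{k-1}\|<D(A)+\eta.
\end{equation}

\emph{Step 2 (from the path to two chains).} Choose $t_k>d(u^{k-1},u^k)$ so that the partial sums $S_k=t_1+\dots+t_k$ satisfy $S_J<\eta/3$. By Lemma~\ref{lem:link}(ii), $u^{k-1}\rhd u^k-t_k$ and $u^k\rhd u^{k-1}-t_k$. Adding constants, we obtain
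\[
w+S_J\ \rhd\ \cdots\ \rhd\ u^1+S_1\ \rhd\ A\ \rhd\ u^1-S_1\ \rhd\ \cdots\ \rhd\ w-S_J .
\]
On each link between shifts of $u^{k-1}$ and $u^k$, the excess $e$ is at most $\|u^k-u^{k-1}\|$. By (\ref{eq:path}), each half has length less than $D(A)+\eta$.

Let $\tau=\max_iw_i$. Values do not increase along a chain, so $|V(A)-\tau|\le S_J$. Since $2S_J<\eta$, we have $V(A)+\eta>\tau+S_J$ and $\tau-S_J>V(A)-\eta$. By (F2) and Lemma~\ref{lem:link}(ii),
\[
\{V(A)+\eta\}\rhd w+S_J\qquad\text{and}\qquad w-S_J\rhd\{V(A)-\eta\}.
\]
Both of these links have zero excess. This completes the two chains.

Equation (\ref{eq:revealed}) follows, again because values do not increase along a chain. If $V(A)>V(B)$, take $\eta=(V(A)-V(B))/2$. The chain from $A$ to $\{V(A)-\eta\}$ then ends where the chain from $\{V(B)+\eta\}$ to $B$ begins.\eproof

\subsection{Proof of Theorem~\ref{thm:id}}
Fix $A$ with $|A|\le n$, and fix $\eta>0$. Join the two chains of Theorem~\ref{thm:chain} for the first DM into one chain $A_0\rhd\cdots\rhd A_K$, with $A_J=A$. Put $e_k=e(A_{k-1},A_k)$. For each $k$, take any optimal rule of the second DM for $A_{k-1}\cup A_k$, a menu with at most $2n$ acts. Let $q_k$ be the largest probability, over states, with which this rule chooses outside $A_{k-1}$. Apply Lemma~\ref{lem:link}(i) to the second DM, and use $\tilde V(\{t\})=t$. Summing over each half of the chain gives
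\begin{equation}\label{eq:key}
-\eta-\sum_{k>J}q_ke_k\ \le\ \tilde V(A)-V(A)\ \le\ \eta+\sum_{k\le J}q_ke_k .
\end{equation}
Every consideration set of the first DM in $A_{k-1}\cup A_k$ lies in $A_{k-1}$. By hypothesis, we can thus choose the rules so that $q_k\le q$. Then $|\tilde V(A)-V(A)|\le\eta+q(D(A)+\eta)$. Letting $\eta\downarrow0$ proves (\ref{eq:stable}).

Now let $q=0$, so that $V=\tilde V$ on menus with at most $n$ acts. By (\ref{eq:minimax}) and (F1),
\[
V(A+f)=\min_\nu\{\nu\cdot f+V_\nu(A)+c(\nu)\}.
\]
The function $\nu\mapsto V_\nu(A)+c(\nu)$, extended by $+\infty$ off the simplex, is proper, convex, and lower semicontinuous. It therefore equals its biconjugate \citep[Thm.~12.2]{Rock1970}, which is (\ref{eq:Vnu}). Taking $A=\{0\}$ gives (\ref{eq:c}). If $\nu$ has full support, the pairing $\sum_{\theta,i}\nu(\theta)p_i(\theta)u_i(\theta)$ is nondegenerate, and $V_\nu$ is the conjugate of $C(\cdot,\nu)$ under it. Biconjugation gives (\ref{eq:C}). These three formulas use only Assumption~\ref{A1}, so they hold for both DMs.

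Formula (\ref{eq:c}) gives (i). Formulas (\ref{eq:Vnu}) and (\ref{eq:C}) then give (ii) at every full-support $\nu$ with $c(\nu)<\infty$. In particular, the costs agree at $\mu$, so the same experiments with at most $n$ signals are feasible. Any $\nu$ with $c(\nu)<\infty$ is the limit of the full-support priors $(1-t)\nu+t\mu$, at which $c$ is finite. Assumption~\ref{A1}(c) therefore extends (ii) to it. Finally, (i) and (ii) show that the two DMs have the same objective $L_A$ when $|A|\le n$. This gives (iii).\eproof

\subsection{Proof of Corollary~\ref{cor:fixed}}
Write $I(g)=V(\{g\})$. If $I$ were additive, it would be linear by continuity, and (\ref{eq:c}) would make $c$ finite at only one prior. So there are acts $f,g$ with $I(g+f)-I(f)\ne I(g)$. Define $W(h)=I(h+f)-I(f)$. Then $W(s)=s$ for constants $s$, and $W(g)\ne I(g)$.

Take $0<\eta<|W(g)-I(g)|$. Theorem~\ref{thm:chain} with $n=1$ gives a chain of singletons from $\{I(g)+\eta\}$ through $\{g\}$ to $\{I(g)-\eta\}$. By the choice of $\eta$, the function $W$ must increase on some link $\{a\}\rhd\{b'\}$. Choose $0<t<W(b')-W(a)$ and put $b=b'-t$. Then (i) holds. Moreover $I(b+f)>I(a+f)$, so $a\ne b$ and $\{a+f\}$ is not a consideration set of $\{a+f,b+f\}$. This is (ii).

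A DM with a fixed prior satisfies Assumption~\ref{A3}, because that prior has full support. If she produces (i), then $\{a\}\unrhd\{b+t\}$ for her, and so $\{a\}\rhd\{b\}$ by Lemma~\ref{lem:link}(ii). Adding $f$ changes her objective by a constant. Hence $\{a+f\}\rhd\{b+f\}$, which rules out (ii).\eproof

\subsection{Proof of Corollary~\ref{cor:nest}}
Let $A$ be the menu in question, and take $0<\eta<|V(A)-\tilde V(A)|$ in (\ref{eq:key}). It is then impossible to choose the second DM's rules so that every $q_k$ is zero. So for some $k$, all her optimal rules for $A_{k-1}\cup A_k$ use an act outside $A_{k-1}$. The first DM never uses such an act in that menu. Exchanging the two DMs gives the second claim.\eproof

\subsection{Proof of Proposition~\ref{prop:test}}
Write $D=D(A)$. Choose $\eta>0$ with $(\varepsilon-\eta)/(2(D+\eta))\ge\varepsilon/(3D)$, and take the chain used in (\ref{eq:key}). It depends only on $(C,c)$, $A$, and $\eta$. Offer $A_{k-1}\cup A_k$ with probability $e_k/(2(D+\eta))$. These probabilities sum to at most one, and we give any remaining probability to a singleton menu.

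Whichever optimal rules the second DM uses, (\ref{eq:key}) gives $\sum_kq_ke_k\ge\varepsilon-\eta$. In the $k$th menu she chooses outside $A_{k-1}$ with probability at least $\pi q_k$. The overall probability is therefore at least $\pi(\varepsilon-\eta)/(2(D+\eta))\ge\pi\varepsilon/(3D)$.\eproof

\subsection{Proof of Proposition~\ref{prop:shannon}}
By (\ref{eq:MM}) and Jensen's inequality, for any act $g$ and menu $B$,
\begin{equation}\label{eq:jensen}
\EE_\nu\big[e^{(b-g)/\xi}\big]\le1\ \text{ for all }b\in B\quad\Longrightarrow\quad V_\nu(\{g\}\cup B)\le\nu\cdot g.
\end{equation}
If also $\nu\in N(\{g\})$, it follows that $\{g\}\unrhd B$.

(i) Write $D=D(A)$. Priors with $c(\nu)>D$ never minimize $\EE_\nu[H(x,\cdot)]+c(\nu)$. Sion's theorem on $\Delta(A)\times\{c\le D\}$ therefore gives a saddle point $(x,\nu)$ of this function, with value $V(A)$. Put $g=H(x,\cdot)$, the ignorance equivalent of $A$ at $\nu$. Then $V(\{g\})=V(A)$ and $\nu\in N(\{g\})$. By (\ref{eq:CDL}) and (\ref{eq:jensen}), $V(\{g\}\cup A)=V(\{g\})$. Thus $\{g\}\unrhd A$ and $A\unrhd\{g\}$. The payoff range of $g$ is at most $D$.

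For $k=0,\dots,K$, choose $\nu_k\in N(\{kg/K\})$ and put $m_k=\nu_k\cdot g$. Let $\beta=D^2/(8\xi K^2)$. Hoeffding's lemma states that $\EE[e^X]\le e^{r^2/8}$ for a mean-zero variable $X$ with range at most $r$. Apply it to $X=\pm(g-m_k)/(K\xi)$ under $\nu_k$. With (\ref{eq:jensen}), this gives
\[
\Big\{\frac kKg\Big\}\ \unrhd\ \Big\{\frac{k\pm1}Kg\mp\frac{m_k}K-\beta\Big\}.
\]
Adding constants and joining these links yields weak chains with $K$ links from $\{g\}$ to $\{\underline t\}$ and from $\{\overline t\}$ to $\{g\}$, where
\[
\underline t=\frac1K\sum_{k=1}^Km_k-K\beta,\qquad\overline t=\frac1K\sum_{k=0}^{K-1}m_k+K\beta.
\]
The number $m_k$ is a supergradient at $k/K$ of the concave function $s\mapsto V(\{sg\})$, which vanishes at zero. Hence $V(\{g\})$ lies between the two averages above. They differ by $(m_0-m_K)/K\le D/K$. So both constants are within $D/K+K\beta$ of $V(A)$. Adding the link between $A$ and $\{g\}$ completes each chain.

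(ii) Let $\{f\}=A_0\unrhd\cdots\unrhd A_K=\{t\}$. Let $x^k$ solve (\ref{eq:MM}) for $A_k$ at $\mu$, and put $g_k=H(x^k,\cdot)$. Then $g_0=f$ and $g_K=t$. Since $A_{k-1}\unrhd A_k$, the vector $x^{k-1}$ also solves (\ref{eq:MM}) for $A_{k-1}\cup A_k$. By (\ref{eq:CDL}), $\EE_\mu[e^{(b-g_{k-1})/\xi}]\le1$ for all $b\in A_k$. Averaging with the weights $x^k$ gives $\EE_\mu[e^{(g_k-g_{k-1})/\xi}]\le1$. By H\"older's inequality,
\[
\EE_\mu\big[e^{(t-f)/(K\xi)}\big]\le\prod_{k=1}^K\Big(\EE_\mu\big[e^{(g_k-g_{k-1})/\xi}\big]\Big)^{1/K}\le1,
\]
which is (\ref{eq:entropic}). Conversely, suppose (\ref{eq:entropic}) holds. Then the singletons $\{f+k(t-f)/K\}$, $k=0,\dots,K$, form a weak chain by (\ref{eq:jensen}).\eproof

\end{document}
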